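\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\crd}{C_{\rm RD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hz}{\hat Z}
\newcommand{\Rn}{R_{\rm new}}
\newcommand{\Rp}{R_{\rm pDCF}}
\newcommand{\Rc}{R_{\rm ch}}
\newcommand{\cC}{\mathcal C}
\newcommand{\Ex}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Beyond Chaining: The Capacity Gain of the\\ Erasure Relay Channel to Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the primitive relay channel, a relay overhears the source and assists the destination over a separate link of limited rate. Mondelli, Hassani and Urbanke improved on decode-and-forward and compress-and-forward by chaining the two schemes. We study a scheme that contains theirs: the source adds a repeated, possibly biased, bit to a layer that the relay decodes, and the relay compresses only its observation of that bit. For the binary erasure relay channel with independent erasures, we give a closed formula for the gain of capacity over the better of decode-and-forward and direct transmission. The formula is correct up to universal constant factors, for all erasure probabilities and all link rates, and the scheme attains it. Neither chaining nor the more general single-letter bound of Cover and El Gamal has this property: both can lose an unbounded factor of the gain. When the relay sees fewer erasures than the destination, we also show that chaining is strictly suboptimal wherever it beats its two constituents, and that a small link rate $\delta$ beyond the decode-and-forward threshold leaves a gap of order $\delta/\log(1/\delta)$ between capacity and the cut-set bound. An outer polar code gives quasi-linear complexity.
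\end{abstract}

\section{Introduction}

In the relay channel of van der Meulen \cite{Me71}, a source communicates with a destination with the help of a third node. We are concerned with its primitive version \cite{Kim07}. The source sends $X$, the relay observes $Z$, the destination observes $Y$, and the relay reaches the destination through a noiseless link of rate $\crd$. The capacity is unknown even when $Z$ and $Y$ are the outputs of two independent binary erasure channels.

The basic tools go back to Cover and El Gamal \cite{CG79}. They are the cut-set bound, decode-and-forward, compress-and-forward, and a superposition of the last two called partial decode-compress-and-forward. Mondelli, Hassani and Urbanke \cite{MHU} chained a compress-and-forward block to a decode-and-forward block, and showed that this beats both schemes on erasure channels. El Gamal, Gohari and Nair \cite{EGN21} later proved that, for primitive channels, partial decode-compress-and-forward contains the chaining rate and coincides with the bound of \cite{CMG07}. To our knowledge, it is the best published single-letter lower bound for this model. On the converse side, the cut-set bound was improved in \cite{WOX17, EGN22, Liu22}, among other works. A general capacity formula proposed in \cite{Pon26} was disproved in \cite{Shiu26}.

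It has long been recognized that structure across channel uses can help a relay. Examples are the linear relaying schemes of \cite{EMZ06} and the correlated codebooks of \cite{KU07}. Closest in spirit to our work, Bennatan, Shamai and Calderbank \cite{BSC14} used LDPC codes that allow the relay to recover some of its erasures without decoding the message.

Our main contribution is an achievable rate that is never below the chaining rate and that, on every erasure relay channel, captures a universal fraction of all that can be gained over decode-and-forward and direct transmission. The scheme applies the superposition of \cite{CG79} to groups of $m$ channel uses, and it rests on the following observation. A relay that compresses must spend link rate on its erasure pattern, which carries no information about the message. If the part that it does not decode is one bit repeated $m$ times, it only has to report whether all $m$ copies were erased. If this bit is moreover rarely equal to one, as in on--off signaling \cite{Ver90}, it only has to report the ones that it sees. We prove that these two devices, together with lossy quantization, suffice in every regime. For the converse, we evaluate the upper bound of \cite{EGN22} uniformly in the channel parameters. We also evaluate single-letter partial decode-compress-and-forward exactly in two asymptotic regimes, over all auxiliary random variables, and deduce that the new rate exceeds it.

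Section \ref{sec:prel} recalls the known bounds and specializes them to erasure channels. Section \ref{sec:main} contains the statements and their proofs. Section \ref{sec:num} revisits a numerical example of \cite{BSC14, MHU}, and Section \ref{sec:concl} lists what remains open.

\section{Existing Upper and Lower Bounds}\label{sec:prel}

The input $X$ is binary and all alphabets are finite. Rates are in nats, except in Section \ref{sec:num}, and $L=\ln 2$. We write $\cC$ for the capacity, $h$ for the binary entropy and $D(\cdot\|\cdot)$ for the binary divergence. We often use $x\ln(1/x)\le h(x)\le x(1+\ln(1/x))$. The function $\psi(x,y)=(x+y)\,h\big(x/(x+y)\big)$ is concave, homogeneous of degree one and increasing in each argument. It satisfies
\begin{equation}\label{eq:psi}
\psi(x,y)\le x\ln\frac1w+y\ln\frac1{1-w}\qquad\text{for all } w\in(0,1).
\end{equation}

In the \emph{erasure relay channel}, the relay and the destination observe $X$ with independent erasures of probabilities $\eps\in(0,1)$ and $d\in(0,1)$, respectively. These are $\eps_{\rm SR}$ and $\eps_{\rm SD}$ in \cite{MHU}. We let $E$ be the indicator of an erasure at the relay, and we put
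\[
p=1-\eps,\qquad q=1-d,\qquad \lambda=\ln(1/\eps).
\]

\subsection{Cut-Set Bound, Direct Transmission and Decode-and-Forward}

On the erasure relay channel, direct transmission achieves $qL$ and decode-and-forward achieves $R_{\rm DF}=\min\{qL+\crd,\,pL\}$. The cut-set bound is $\min\{qL+\crd,\,(1-\eps d)L\}$, see \cite{Kim07, MHU}. Define
\[
c_0=\max\{p-q,0\}\,L,\qquad R_0=\max\{p,q\}\,L,\qquad \delta=\crd-c_0 .
\]
For $\delta\le0$ the capacity is $qL+\crd$, so we assume $\delta>0$ throughout. Then $R_0$ is the better of the two rates above, and the cut-set bound reads
\begin{equation}\label{eq:cut}
\cC-R_0\le\min\{\delta,\ q\eps L,\ pdL\}.
\end{equation}
We call $R-R_0$ the \emph{gain} of a rate $R$.

\subsection{Strengthened Cut-Set Upper Bound}

By \cite[Proposition 1]{EGN22}, there is a distribution $p_X\,p_{Z,Y|X}\,p_{V|X,Z}$, with $V$ finite, such that
\[
\cC\le\min\{I(X;Y,V)-I(V;X|Z),\ I(X;Y)+\crd-I(V;Z|X,Y)\}.
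\]
The first term equals $I(X;Z)+H(X|Z,V)-H(X|Y,V)$. Hence, on the erasure relay channel,
\begin{equation}\label{eq:egn}
\cC\le\min\{pL+g,\ R_0+\delta-a\},\qquad g=H(X|Z,V)-d\,H(X|V),\qquad a=I(V;E|X).
\end{equation}
Since $\cC\ge R_0$, we have $a\le\delta$.

\subsection{Compress-and-Forward and Chaining Lower Bounds}

It is convenient to regard a scheme as a point (link rate, message rate). For a distribution $p_X\,p_{\hz|Z}$, consider
\begin{equation}\label{eq:ends}
\Big([I(X;Z)-I(X;Y)]^+,\ \max\{I(X;Z),I(X;Y)\}\Big)\qquad\text{and}\qquad\Big(I(Z;\hz|Y),\ I(X;\hz,Y)\Big).
\end{equation}
The compress-and-forward rate $R_{\rm CF}$ is the largest ordinate among points of the second kind with abscissa at most $\crd$. Theorem 1 of \cite{MHU} applies when the first abscissa is below $\crd$ and the second is at least $\crd$. It states that the height at $\crd$ of the segment joining the two points is achievable. The alphabet of $\hz$ has at most one more letter than that of $Z$. We denote by $\Rc$ the supremum of these heights, $R_{\rm DF}$ and $R_{\rm CF}$.

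\subsection{Partial Decode-Compress-and-Forward Lower Bound}

For a primitive channel, \cite[Theorem 7]{CG79} gives the achievable rate
\begin{equation}\label{eq:ceg}
\Rp=\sup\min\{I(U;Z)+I(X;\hz,Y|U),\ I(X;Y)+\crd-I(\hz;Z|U,X,Y)\},
\end{equation}
where the supremum is over $p_{U,X}\,p_{\hz|U,Z}$ with $I(\hz;Z|U,Y)\le\crd$. A time-sharing variable can be included in $U$, so $\Rp$ is concave in $\crd$ and $\Rp\ge\Rc$, see \cite{EGN21}.

On the erasure relay channel, the minimum in \eqref{eq:ceg} is at most $\min\{pL+g,\ R_0+\delta-a\}$, where $g$ and $a$ are now the averages over $u$ of
\begin{equation}\label{eq:gu}
g_u=\eps\,H(X|U=u)-d\,H(X|\hz,U=u),\qquad a_u=I(\hz;E|X,U=u).
\end{equation}
Our upper bounds on $\Rp$ use only this fact, with no restriction on the alphabets. They therefore also cover the original form of \cite[Theorem 7]{CG79}, whose additional variables can be merged into $U$.

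\section{Main Results}\label{sec:main}

Fix $m\ge1$. Let $U$ be a random vector in $\{0,1\}^m$, and let $B$ be an independent bit with $\Pr(B=1)=\eta$. The source sends
\[
X^m=U\oplus(B,\dots,B),
\]
and the relay forms $\hz$ from $(U,Z^m)$. To these choices we associate the point $(c,r)$ given by
\begin{equation}\label{eq:point}
\begin{split}
mc&=[I(U;Z^m)-I(U;Y^m)]^++I(\hz;Z^m|U,Y^m),\\
mr&=I(U;Z^m)+I(B;\hz,Y^m|U).
\end{split}
\end{equation}
Let $\Rn$ be the supremum of the ordinates of the finite convex combinations of such points whose abscissa is at most $\crd$.

\begin{theorem}\label{th:rate}
On every primitive relay channel with binary input, $\Rc\le\Rn\le\cC$. Every fixed rate below $\Rn$ is achieved by codes of block length $n$ with complexity $O(n\log n)$ and error probability $O(2^{-n^\beta})$, for any $\beta\in(0,1/2)$.
\end{theorem}

\begin{remark}
Take $m=2$, $\eta=1/2$ and $U$ uniform. The relay then decodes $X_1\oplus X_2$ and compresses the remaining bit. In other words, the two synthetic channels of one polarization step \cite{Ari09} are relayed by different methods.
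\end{remark}

Theorem \ref{th:rate} follows from standard arguments. Our main result is that this small family of schemes is optimal up to constants on the erasure relay channel. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
\displaystyle\min\Big\{\delta,\ q\eps,\ \frac{q\delta}{\ell}\ln\Big(e+\frac{\ell\,\eps^{1/q}}{\delta}\Big)\Big\},\quad\text{with }\ell=\ln\frac d\eps, &\text{if }\eps\le d,\\[3mm]
\displaystyle\min\Big\{\delta,\ pd,\ \frac{d\,\delta}{\ell}\Big\},\quad\text{with }\ell=\ln\frac qp, &\text{if }\eps>d.
\end{cases}
\end{equation}
The third term is omitted when $\eps=d$.

\begin{theorem}\label{th:main}
For every erasure relay channel and every $\delta>0$,
\[
\frac{\Gamma}{60}\ \le\ \Rn-R_0\ \le\ \cC-R_0\ \le\ 12\,\Gamma .
\]
\end{theorem}

The next two theorems compare $\Rn$ with the earlier rates. For $b\in[\eps^m,1]$, let
\[
J_m(b)=h(\eps^m)-b\,h(\eps^m/b).
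\]
This function is continuous and vanishes only at $b=1$. For $\eps<d$, define
\[
\kappa_m=\max_{\eps^m\le b<1}\frac{\eps^m-b\,d^m}{J_m(b)},\qquad \Lambda=\frac{D(d\|\eps)}{d},\qquad \Delta(R)=R_0+\delta-R .
\]
For small $\delta$, the quantity $\Delta(R)$ is the gap between $R$ and the cut-set bound.

\begin{theorem}\label{th:corner}
Fix an erasure relay channel with $\eps<d$.
\begin{itemize}
\item[(i)] As $\delta\to0$, for every fixed $m$,
\[
\Big(\frac\Lambda q-o(1)\Big)\frac{\delta}{\ln(1/\delta)}\le\Delta(\cC)\le\Delta(\Rn)\le\Big(\frac1{\kappa_m}+o(1)\Big)\frac{\delta}{\ln(1/\delta)} .
\]
\item[(ii)] As $\delta\to0$, we have $\Delta(\Rp)=(1/\kappa_1+o(1))\,\delta/\ln(1/\delta)$. Thus, if $\kappa_m>\kappa_1$ for some $m$, then $\Rn>\Rp$ for all sufficiently small $\delta$.
\item[(iii)] At every link rate for which $\Rc>\max\{R_{\rm DF},R_{\rm CF}\}$, we have $\Rn>\Rc$.
\end{itemize}
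\end{theorem}

\begin{theorem}\label{th:weak}
Fix $\eps\in(0,1)$ and $\delta\in(0,h(\eps))$. Let $\theta$ be the least concave nondecreasing function on $[0,\infty)$ that lies on or above $(0,0)$ and the points $(h(\eps^m)/m,\ \eps^m)$, $m\ge1$. On the erasure relay channel, as $q\to0$,
\[
\frac{\Rp-R_0}{qL}\to\frac{\eps\delta}{h(\eps)},\qquad\qquad
\theta(\delta)-o(1)\le\frac{\Rn-R_0}{qL}\le\frac{\cC-R_0}{qL}\le\frac\delta\lambda+o(1).
\]
Furthermore, $\theta(\delta)>\eps\delta/h(\eps)$ for all $\delta\in(0,h(\eps))$, and $\theta(\delta)/\delta\to1/\lambda$ as $\delta\to0$.
\end{theorem}

\begin{remark}
Let first $q\to0$ and then $\delta\to0$. By Theorem \ref{th:weak}, the new scheme obtains a fraction of the capacity gain that tends to one. The fraction obtained by $\Rp$ tends to $\eps\lambda/h(\eps)$, which is $1/2$ for $\eps=1/2$ and vanishes as $\eps\to1$. Hence Theorem \ref{th:main} fails, whatever the constants, if $\Rn$ is replaced by $\Rp$ or by $\Rc$.
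\end{remark}

We prove the theorems in the order in which they were stated.

\begin{proof}[Proof of Theorem \ref{th:rate}]
Apply \eqref{eq:ceg} to the channel formed by $m$ uses, with link rate $mc$. The constraint holds, and the first term of the minimum is $mr$. Since
\[
I(\hz;Z^m|U,Y^m)=I(B;\hz|U,Y^m)+I(\hz;Z^m|U,B,Y^m),
\]
the second term is $\max\{I(U;Z^m),I(U;Y^m)\}+I(B;\hz,Y^m|U)\ge mr$. So every point \eqref{eq:point} is achievable. Convex combinations are achievable by sharing the link among blocks, as in \cite{MHU}.

Now let $m=1$. The choice $U=0$ gives compress-and-forward, and it gives direct transmission if $\hz$ is constant as well. The choice $\eta=0$ with $\hz$ constant gives the point $([I(X;Z)-I(X;Y)]^+,I(X;Z))$. Convex combinations of these points dominate decode-and-forward and all segments with endpoints \eqref{eq:ends}. Hence $\Rn\ge\Rc$.

For the complexity we use concatenation \cite{For66}. Given $R<\Rn$, fix a relay code of length $k$, with a prime number $P$ of messages and average error probability $\xi$, such that $(1-\xi)\ln P-L>kR$. Repeated use of this code creates a memoryless point-to-point channel with $P$ inputs, at constant cost per use. By Fano's inequality, its mutual information under the uniform input exceeds $kR$. Polar codes over a prime alphabet achieve this mutual information with the stated complexity and error probability \cite{STA09}. The implied constants depend on the inner code.
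\end{proof}

The next lemma evaluates \eqref{eq:point} on the erasure relay channel. Write $\eps_m=\eps^m$ and $d_m=d^m$. The two bounds on $h$ give
\begin{equation}\label{eq:J}
J_m(b)\le\eps_m\big(1+\ln(1/b)\big).
\end{equation}

\begin{lemma}\label{lem:points}
Let $m\ge1$ and $b\in[\eps_m,1]$. In each of the following cases there is a point \eqref{eq:point} with $r=pL+G$ and, if $\eps\le d$, with $c=c_0+G+A$.
\begin{itemize}
\item[(a)] Two-sided quantizer: $mG=(\eps_m-b\,d_m)L$ and $mA=J_m(b)$. If $\eps>d$, this point has $c=A+d_m(1-b)L/m$.
\item[(b)] One-sided quantizer, for any $\eta\in(0,1)$: $mG\ge(\eps_m-b\,d_m)h(\eta)-\eta\,b\,d_m\ln(1/b)$ and $mA=\eta J_m(b)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $U$ uniform, so that $X^m$ is uniform. Given $U$, the relay learns $B$ unless all $m$ symbols are erased. Let $Z'\in\{0,1,?\}$ be the resulting observation, and let $\hz$ depend only on $Z'$. Define $mG=\eps_m h(\eta)-d_mH(B|\hz)$ and $mA=I(\hz;Z'|B)$. Then
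\begin{align*}
I(U;Z^m)&=mpL-(1-\eps_m)h(\eta), & I(B;\hz,Y^m|U)&=h(\eta)-d_mH(B|\hz),\\
I(U;Y^m)&=mqL-(1-d_m)h(\eta), & I(\hz;Z^m|U,Y^m)&=d_mI(B;\hz)+mA .
\end{align*}
By degradation, $I(U;Z^m)\ge I(U;Y^m)$ if $\eps\le d$, and the reverse holds otherwise. This gives the expressions for $r$ and for $c$ when $\eps\le d$, and $c=A+d_mI(B;\hz)/m$ when $\eps>d$.

For (a), take $\eta=1/2$ and erase $Z'$ further, as in \cite{BSC14, MHU}, so that the total erasure probability is $b$. Then $H(B|\hz)=bL$ and $mA=J_m(b)$.

For (b), treat $Z'=1$ in the same way, but always map $Z'=0$ to the erasure symbol. Then $\hz$ is constant given $B=0$, so $mA=\eta J_m(b)$. By \eqref{eq:psi} with $w=\eta b$, and since $-\ln(1-\eta b)\le-b\ln(1-\eta)$,
\[
H(B|\hz)=\psi(\eta b,1-\eta)\le b\,h(\eta)+\eta b\ln(1/b).\qedhere
\]
\end{proof}

The point $(c_0,R_0)$ is of the form \eqref{eq:point}. Mixing it with any point that has $r>R_0$ yields
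\begin{equation}\label{eq:mix}
\Rn-R_0\ge\min\Big\{r-R_0,\ \delta\,\frac{r-R_0}{c-c_0}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}, lower bound]
First let $\eps\le d$. Choose $m=\lceil1/\lambda\rceil$, so that $d^{m-1}\ge\eps^{m-1}\ge1/e$. We have
\begin{equation}\label{eq:m}
\eps_m\ge\frac\eps e,\qquad\frac{1-d_m}{m}\ge q\,d^{(m-1)/2}\ge0.6\,q,\qquad\frac1m\le\min\{1,\lambda\}\le\ell+1.6\,q .
\end{equation}
The second estimate is the inequality of arithmetic and geometric means. The third uses $\lambda=\ell+\ln(1/d)$ and $\min\{1,\ln(1/d)\}\le q/(1-1/e)$. Put $M=\ln(e+\ell\eps^{1/q}/\delta)\ge1$.

\emph{Case 1: $\eps\le d$, and $\ell\le3q$ or $M\le3$.} Use the two-sided quantizer with $b=\eps_m(1+d_m)/(2d_m)\in[\eps_m,1]$. By \eqref{eq:J} and \eqref{eq:m},
\[
G=\frac{\eps_m(1-d_m)L}{2m}\ge0.2\,q\eps_m,\qquad A\le\eps_m\Big(\ell+\frac{1+L}{m}\Big)\le2.8\,\eps_m(\ell+q).
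\]
Then \eqref{eq:mix} gives
\[
\Rn-R_0\ge\min\Big\{\frac{q\eps}{14},\ \frac{q\delta}{15(\ell+q)}\Big\}.
\]
The second term is at least $\delta/60$ if $\ell\le3q$. Otherwise $M\le3$, and it is at least $q\delta/(20\ell)\ge Mq\delta/(60\ell)$.

\emph{Case 2: $\eps\le d$, $\ell>3q$ and $M>3$.} Use the one-sided quantizer with $\eta=\delta/(\ell\eps)$. Since $\eps^{d/q}/\eta=e^M-e$, we have
\[
\ln(1/\eta)\ge\ln(\eps^{d/q}/\eta)\ge0.95M,
\]
and in particular $\eta<1$. We claim that $b$ can be chosen so that
\begin{equation}\label{eq:claim}
G\ge\tfrac12\,qM\eta\,\eps_m,\qquad A\le4\ell\eta\,\eps_m .
\end{equation}

If $\eps\le d^2$, then $\lambda\le2\ell$, and we take $b=\eps_m$. From $1-d_m\ge mq\,d^{m-1}$ we get $m\,d_m/(1-d_m)\le d/q$. Therefore
\[
mG\ge\eta\eps_m\big[(1-d_m)\ln(1/\eta)-m\,d_m\lambda\big]\ge\eta\eps_m(1-d_m)\ln(\eps^{d/q}/\eta).
\]
Also $A\le\eta\eps_m(1/m+\lambda)\le2\lambda\eta\eps_m$. With \eqref{eq:m}, this gives \eqref{eq:claim}.

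If $\eps>d^2$, then $3q<\ell<\ln(1/d)\le q/d$. Hence $d<1/3$, $m=1$ and $\ell>2$. We take $b=e^{-2\ell}=\eps^2/d^2\in[\eps,1]$. Then $b\,d=\eps e^{-\ell}$, so that
\[
G\ge\eta\eps\big[(1-e^{-\ell})\ln(1/\eta)-2\ell e^{-\ell}\big]\ge\eta\eps\,(0.8M-0.55),\qquad A\le\eta\eps(1+2\ell).
\]
Again \eqref{eq:claim} follows.

By \eqref{eq:claim}, $G\ge Mq\delta/(2e\ell)$ and $A/G\le8\ell/(qM)$. Thus \eqref{eq:mix} gives $\Rn-R_0\ge\frac19\min\{\delta,Mq\delta/\ell\}\ge\Gamma/9$.

\emph{Case 3: $\eps>d$ and $p\le4q^2$.} Now $\ell=\ln(q/p)$ and $c_0=0$. Use the two-sided quantizer with $m=1$ and $b=1-p/2$. Then $r-R_0=pdL/2$ and $c=pdL/2+J_1(b)$. Bounding the divergence by the $\chi^2$-divergence, we obtain
\[
J_1(b)=\frac p2\ln\frac1p+b\,D\Big(\frac\eps b\Big\|\eps\Big)\le\frac p2\ln\frac1p+\frac{\eps p}{4b}\le p\ln\frac1p .
\]
Moreover, $\ln(1/p)=2\ell+\ln(p/q^2)\le2\ell+\ln\min\{4,1/q\}\le2(\ell+d)$. Hence \eqref{eq:mix} gives
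\[
\Rn-R_0\ge\min\Big\{\frac{pd}3,\ \frac{d\,\delta}{7(\ell+d)}\Big\}\ge\frac{\Gamma}{14}.
\]

\emph{Case 4: $\eps>d$ and $p>4q^2$.} Use the two-sided quantizer with $m=\lfloor p/(4q^2)\rfloor\ge p/(8q^2)$ and $b=\eps_m$. Note that $mp\le mq\le1/4$. From $\eps_m\ge1-mp$ and $1-d_m\ge mq(1-mq/2)$ we get $G\ge qL(1-\frac32mq)$, so
\[
r-R_0\ge\big(p-\tfrac32mq^2\big)L\ge0.4\,p .
\]
Since $mp\ge e^{-2\ell}/8$, we also have $c\le pL+h(mp)/m\le p(1+4L+2\ell)\le p(4+2\ell)$. Hence \eqref{eq:mix} gives
\[
\Rn-R_0\ge\min\Big\{0.4\,p,\ \frac{0.4\,\delta}{4+2\ell}\Big\}\ge\frac\Gamma{15}.\qedhere
\]
\end{proof}

For the converse we need an estimate of the binary divergence.

\begin{lemma}\label{lem:D}
Let $0<y<x\le1$ and $u=\ln(x/y)$. Then $D(x\|y)/x$ is increasing in $x$, and
\[
\frac{D(x\|y)}x\ge\frac{u^2}{2(u+1-x)} .
\]
\end{lemma}

\begin{proof}
Substituting $z=xe^{-w}$ in $D(x\|y)=\int_y^x\frac{x-z}{z(1-z)}\,{\rm d}z$ gives
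\[
\frac{D(x\|y)}x=\int_0^u\frac{e^w-1}{e^w-x}\,{\rm d}w .
\]
Both $u$ and the integrand increase with $x$. As $e^w-1\ge w$, the integrand is at least $w/(w+1-x)\ge w/(u+1-x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, upper bound]
Take $V$ as in \eqref{eq:egn}. We compare $g$ with $a$ separately for each value $v$ of $V$. Put
\[
\alpha_x=\Pr(X=x,E=1|V=v),\qquad t=\alpha_0+\alpha_1,\qquad\alpha=\min\{\alpha_0,\alpha_1\}.
\]
The average of $t$ over $v$ is $\eps$, and $g$ and $a$ are the averages of
\begin{align}
g_v&=\psi(\alpha_0,\alpha_1)-d\,H(X|V=v),\notag\\
a_v&=\sum_x\Pr(x|v)\,D\big(\Pr(E=1|x,v)\,\big\|\,\eps\big)=D(t\|\eps)+I(X;E|V=v).\label{eq:av}
\end{align}
If $\eps=d$, the claim follows from \eqref{eq:cut}.

\emph{Case 1: $\eps<d$.} If $\alpha=0$ then $g_v\le0$, so let $\alpha>0$. Both values of $X$ have conditional probability at least $\alpha$, and $y\ln(1+\alpha/y)$ increases with $y$. Hence
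\[
H(X|V=v)\ge h(\alpha)\ge\alpha\ln\frac1\alpha+(t-\alpha)\ln\frac t{t-\alpha}=\psi(\alpha_0,\alpha_1)+\alpha\ln\frac1t .
\]
Together with $\psi(\alpha_0,\alpha_1)\le\alpha(1+\ln(t/\alpha))$ and $\ln y\le y-1$, this gives, for every $\nu\ge0$,
\begin{equation}\label{eq:cell}
g_v\le q\alpha\Big(1+\ln\frac{t^{1/q}}\alpha\Big)\le q\big(\nu\alpha+t^{1/q}e^{-\nu}\big).
\end{equation}

Suppose first that $u=\ln(t/\eps)\ge q/d$, and put $y=(d/q)\ln(1/t)$. Then $u+1-t\le u+\ln(1/t)=\lambda$ and $\lambda/u\le1+y$. By Lemma \ref{lem:D},
\[
a_v\ge\frac{tu^2}{2\lambda}\ge\frac{t\lambda}{2(1+y)^2}.
\]
By \eqref{eq:cell} with $\nu=0$, we have $g_v\le qte^{-y}$. Now $(1+y)^2e^{-y}\le4/e<3/2$, and $\Lambda\le D(1\|\eps)=\lambda$ by Lemma \ref{lem:D}. We conclude that $g_v\le3qa_v/\Lambda$.

Suppose next that $\ln(t/\eps)<q/d$ and $g_v>0$. If $\alpha_x\le d\Pr(x|v)$ held for both $x$, then monotonicity and homogeneity of $\psi$ would give $g_v\le0$. So $\Pr(E=1|x,v)>d$ for some $x$, and Lemma \ref{lem:D} gives $a_v\ge\alpha_x\Lambda\ge\alpha\Lambda$. Since $t^{1/q}=t\cdot t^{d/q}\le e\,t\,\eps^{d/q}$, inequality \eqref{eq:cell} yields
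\[
g_v\le\frac{q\nu a_v}\Lambda+q\,t\,\eps^{d/q}e^{1-\nu}.
\]

For $\nu\ge3$ the last bound therefore holds for every $v$. Averaging gives
\begin{equation}\label{eq:key}
g\le\frac{q\nu a}{\Lambda}+q\,\eps^{1/q}e^{1-\nu}\qquad\text{for all }\nu\ge3 .
\end{equation}
If $\ell\le12q$, the third term of $\Gamma$ is at least $\delta/12$, and \eqref{eq:cut} suffices. Otherwise, Lemma \ref{lem:D} gives $\Lambda\ge\ell^2/(2(\ell+q))\ge\ell/3$. Take $\nu=2+M$, with $M$ as above, and use $a\le\delta$ and $e^{-M}\le\delta/(\ell\eps^{1/q})$. We get
\[
\cC-R_0\le g\le\big(3(2+M)+1\big)\frac{q\delta}\ell\le\frac{10Mq\delta}\ell .
\]
With \eqref{eq:cut}, this proves the claim.

\emph{Case 2: $\eps>d$.} If $\ell\le12d$, then \eqref{eq:cut} suffices, so let $\ell>12d$. Define $k(z)=L-h((1+z)/2)$ on $[-1,1]$. The series $k(z)=\sum_{j\ge1}z^{2j}/(2j(2j-1))$ shows that
\[
z^2/2\le k(z)\le Lz^2,\qquad k''\ge1 .
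\]
Put $s=1-t$. Let $z_i$ be the mean of $2X-1$ given $V=v$ and $E=i$ (zero if this event is null), and let $\zeta=z_0-z_1$. The mean of $2X-1$ given $V=v$ is then $z=z_1+s\zeta$. We have
\[
g_v=(t-d)L+\tilde g_v,\qquad\text{where}\quad\tilde g_v=d\,k(z)-t\,k(z_1).
\]
Since $p+\eps-d=q$, the bound \eqref{eq:egn} says that $\cC-R_0$ is at most the average of $\tilde g_v$. In view of \eqref{eq:cut} and $a\le\delta$, it suffices to prove $\tilde g_v\le12\,d\,a_v/\ell$. By \eqref{eq:av} and $k''\ge1$,
\begin{equation}\label{eq:av2}
a_v=D(s\|p)+s\,k(z_0)+t\,k(z_1)-k(z)\ge D(s\|p)+st\zeta^2/2 .
\end{equation}
Let $s_0=\sqrt{pq}=qe^{-\ell/2}$.

If $s\ge s_0$, convexity gives $\tilde g_v\le d\,s\,k(z_0)\le d\,sL$. Since $1-s_0\le d+\ell/2$, Lemma \ref{lem:D} gives
\[
a_v\ge s\,\frac{D(s_0\|p)}{s_0}\ge\frac{s\ell^2}{8(\ell+d)}\ge\frac{s\ell}9 ,
\]
as required.

If $s<s_0$, then $q-s\ge s\ell/2$. Hence $w=\min\{1,(q-s)/(2d)\}$ is positive and at least $s$. Write $z=(1-w)z_1+wz'$, where $z'=z_1+s\zeta/w$ lies between $z_1$ and $z_0$. We have
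\[
k(z')\le2Lz_1^2+2L(s\zeta/w)^2\le3k(z_1)+2L(s\zeta/w)^2,
\]
so convexity gives $k(z)\le(1+2w)k(z_1)+2Ls^2\zeta^2/w$. From $t=d+(q-s)$ we get both $d(1+2w)\le t$ and $wt\ge(q-s)/2$. Using \eqref{eq:av2},
\[
\tilde g_v\le\frac{2L\,d\,s^2\zeta^2}{w}\le\frac{4L\,d\,s}{wt}\,a_v\le\frac{8L\,d\,s}{q-s}\,a_v\le\frac{16L\,d}{\ell}\,a_v\le\frac{12\,d}\ell\,a_v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:corner}]
We start with an observation that is used twice. Suppose that a rate $R\ge R_0$ satisfies $R-R_0\le\min\{g,\delta-a\}$, and that, for constants $\kappa$ and $K$ and whenever $a$ is small enough,
\begin{equation}\label{eq:alog}
g\le\kappa\,a\ln(1/a)+Ka .
\end{equation}
Then $\Delta=\Delta(R)$ lies in $[a,\delta]$, so $\delta\le\kappa\Delta\ln(1/\Delta)+(K+1)\Delta$ for small $\delta$. The right side is increasing for small $\Delta$. It follows that $\Delta\ge(1/\kappa-o(1))\,\delta/\ln(1/\delta)$.

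(i) Taking $\nu=\ln(1/a)$ in \eqref{eq:key}, or $\nu\to\infty$ if $a=0$, gives \eqref{eq:alog} with $\kappa=q/\Lambda$. This proves the first inequality. For the last one, use the one-sided quantizer with $\eta=\delta$ and with the $b$ that attains $\kappa_m$. Then
\[
mG\ge\delta\big[(\eps_m-b\,d_m)\ln(1/\delta)-1\big],\qquad mA=\delta J_m(b).
\]
For small $\delta$ we have $G\ge\delta$, and \eqref{eq:mix} gives $\Delta(\Rn)\le\delta A/G$, which is the claim.

(ii) For $m=1$, the construction just given is contained in $\Rp$. It remains to prove \eqref{eq:alog} for the averages of \eqref{eq:gu}, for each fixed $\kappa>\kappa_1$ and with $K$ independent of $U$ and $\hz$.

Condition on $U=u$, and label the inputs so that $\eta=\Pr(X=1)\le1/2$. If $\eta=0$ then $g_u=0$, so let $\eta>0$. Put $j=I(\hz;E|X=1)$, so that $\eta j\le a_u$. Given $X=1$, the random variable $\rho=\Pr(E=1|X=1,\hz)$ has mean $\eps$, and $j=h(\eps)-\Ex[h(\rho)\,|\,X=1]$. For $\tau\in(0,1/2)$, define
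\[
\pi=\Pr(\rho>\tau\,|\,X=1),\qquad\eps'=\Ex[\rho\,1_{\{\rho>\tau\}}\,|\,X=1],\qquad b=\eps+\pi-\eps'.
\]
Then $b\in[\eps,1]$ and $b\le\pi+\tau$. By Jensen's inequality and the monotonicity of $\psi$,
\[
\Ex[h(\rho)\,|\,X=1]\le h(\tau)+\psi(\eps',\pi-\eps')\le h(\tau)+\psi(\eps,b-\eps).
\]
Equivalently,
\begin{equation}\label{eq:Jj}
J_1(b)\le j+h(\tau).
\end{equation}
Given $E=1$, the variables $X$ and $\hz$ are independent. Hence $\rho\Pr(X=1|\hz)=\eta\Pr(E=1|\hz)\le\eta$. This implies $H(X|\hz)\ge\eta\pi\ln(\tau/\eta)$, and therefore
\begin{equation}\label{eq:gusmall}
g_u\le\eta\big[(\eps-b\,d+\tau)\ln(1/\eta)+1+\ln(1/\tau)\big].
\end{equation}

As $J_1$ is continuous and vanishes only at $1$, there is $j_0>0$ such that $J_1(b)\le2j_0$ implies $\eps-b\,d\le-(d-\eps)/2$. Fix $\tau$ so small that
\[
h(\tau)\le j_0,\qquad\tau\le(d-\eps)/4,\qquad\kappa_1h(\tau)+\tau\le(\kappa-\kappa_1)j_0/2 .
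\]
By \eqref{eq:Jj}, the coefficient of $\ln(1/\eta)$ in the bracket of \eqref{eq:gusmall} is at most $-(d-\eps)/4$ if $j\le j_0$. If $j>j_0$, it is at most $\kappa_1(j+h(\tau))+\tau\le(\kappa+\kappa_1)j/2$. So there is $\eta_0>0$, depending only on $\eps$, $d$ and $\kappa$, such that
\[
g_u\le\kappa\,\eta j\ln\frac1\eta\le\kappa\,\eta j\ln\frac1{\eta j}\qquad\text{whenever }\eta\le\eta_0 .
\]

Now let $\eta>\eta_0$. Then $I(\hz;E|X=x)\le a_u/\eta_0$ for both $x$. By Pinsker's inequality, the laws of $\hz$ given $Z=0$ and given $Z=1$ are within total variation $O(\sqrt{a_u})$ of its law given an erasure. The implied constant depends only on $\eps$ and $\eta_0$. The information $I(X;\hz)$ is at most $L$ times the total variation between the laws of $\hz$ given $X=0$ and given $X=1$. Thus
\[
g_u=d\,I(X;\hz)-(d-\eps)h(\eta)\le O(\sqrt{a_u})-(d-\eps)h(\eta_0).
\]
So $g_u>0$ forces $a_u$ above a positive constant. Since $g_u\le L$, we get $g_u\le Ka_u$. Averaging the two bounds over $u$, and using that $x\ln(1/x)$ is concave and increases on $[0,1/e]$, gives \eqref{eq:alog}.

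(iii) For $\delta>0$, the distributions allowed in the chaining bound form a compact set, on which the height of the segment is continuous. Under the hypothesis, $\Rc$ is therefore attained by a segment with $I(Z;\hz|Y)>\crd$. Its left endpoint has abscissa $(p-q)H(X)\le c_0<\crd$.

As a function of the link rate, $\Rn$ is concave and lies on or above this segment. If the two met at the interior point $\crd$, they would coincide along the whole segment. By (i), the segment would then lie on the line of slope one through $(c_0,R_0)$. At its right endpoint we would have $I(X;\hz,Y)=qL+I(Z;\hz|Y)$, that is,
\[
I(X;Y)-I(Z;\hz|X)=qL .
\]
This forces $X$ to be uniform and $I(Z;\hz|X)=0$. Since both inputs can be erased, $\hz$ is then independent of $Z$. This contradicts $I(Z;\hz|Y)>\crd$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weak}]
For small $q$ we have $\eps<d$. The two-sided quantizer with $b=\eps_m$ has $A=h(\eps^m)/m$ and $G=(\eps^m+o(1))qL$. Finite convex combinations of these points and $(c_0,R_0)$ give the lower bound on $\Rn$. The point with $m=1$ gives the lower bound on $\Rp$.

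The ratio $m\eps^m/h(\eps^m)$ lies in $[1/(\lambda+1/m),\,1/\lambda)$. Hence $\theta(\delta)/\delta\to1/\lambda$. For large $m$, the $m$-th point has abscissa below $h(\eps)$ and lies strictly above the segment from the origin to $(h(\eps),\eps)$. By concavity, $\theta$ lies strictly above the interior of that segment.

For the bound on $\cC$, we use the notation of \eqref{eq:av}. If $t\le1-\sqrt q$, then \eqref{eq:cell} gives $g_v\le qe^{-1/\sqrt q}$. Otherwise, $g_v\le qH(X|V=v)\le qL$ and, for small $q$, $a_v\ge D(1-\sqrt q\,\|\eps)=\lambda-o(1)$. Averaging and using $a\le\delta$ gives $g\le(\delta/\lambda+o(1))qL$.

It remains to bound $\Rp$ from above. Fix $\xi\in(0,h(\eps)/2)$, condition on $U=u$, and let $\eta=\Pr(X=1)$. Then \eqref{eq:gu} becomes
\[
g_u=q\eps\,h(\eta)-d\,I(X;Z|\hz).
\]
If $h(\eta)<\xi$, then $g_u\le q\xi$. Suppose that $h(\eta)\ge\xi$. Given any value $\hat z$ of $\hz$, the conditional laws of $X$ given $Z$ are Bernoulli with the three distinct parameters $0,\eta,1$. So $I(X;Z|\hz=\hat z)$ is a continuous function of $\eta$ and of the conditional law of $Z$. It is positive on the compact set where $h(\eta)\ge\xi$ and $H(Z|\hz=\hat z)\ge\xi$. Consequently,
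\[
H(Z|\hz)\le\xi+K\,I(X;Z|\hz),
\]
with $K$ depending only on $\xi$. If $g_u>0$, then $I(X;Z|\hz)\le q/d$. For small $q$ this gives $a_u\ge h(\eps)-H(Z|\hz)\ge h(\eps)-2\xi$. In all cases, therefore,
\[
g_u\le q\xi+\frac{q\eps L}{h(\eps)-2\xi}\,a_u .
\]
A rate of at least $R_0$ requires $a\le\delta$. We average over $u$, let $q\to0$, and then let $\xi\to0$.
\end{proof}

\section{Numerical Results}\label{sec:num}

We take $d=0.85$ and $\eps=0.5$, the example used in \cite{BSC14, MHU}. By \eqref{eq:psi}, for every $\kappa>0$ and $b\in[\eps,1]$,
\[
\eps-b\,d-\kappa J_1(b)\le q\eps-\kappa h(\eps)-\kappa\eps\ln\big(1-e^{-d/\kappa}\big).
\]
The right side is negative for $\kappa=0.11$, so $\kappa_1\le0.11$. The choice $b=1/8$ gives $\kappa_3>0.128$. By Theorem \ref{th:corner}, the new rate on this channel is strictly larger than $\Rp$ on an interval of link rates starting at the decode-and-forward threshold.

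We now pass to bits, so that $(c_0,R_0)=(0.35,0.5)$. The rates reported in \cite{MHU} use a uniform input and the two-sided quantizer with $m=1$. The bound $\kappa_1\le0.11$ shows that they are at most $0.5+0.071\,\delta$. For our scheme we use the two-sided quantizer with $b=\eps_m$, with no further optimization.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$\crd$ & chaining as evaluated in \cite{MHU} & $\Rn$ & group length used & cut-set bound\\\hline
$0.5473$ & $\le0.5141$ & $\ge0.5160$ & $m=3$ & $0.575$\\
$0.7904$ & $\le0.5313$ & $\ge0.5346$ & $m=2$ & $0.575$\\
$0.99125$ & $\le0.5456$ & $\ge0.5474$ & $m=1$ and $m=2$ & $0.575$
\end{tabular}
\end{center}
At the last link rate, the values reported in \cite{BSC14} and \cite{MHU} are $0.507$ and $0.545$, respectively.

\section{Concluding Remarks}\label{sec:concl}

On the erasure relay channel, one repeated and possibly biased bit on top of a decoded layer achieves the capacity gain up to a universal factor. No choice of auxiliary random variables in the single-letter bound of Cover and El Gamal does so. Our proof also shows that the upper bound of \cite{EGN22} is tight in the same sense.

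We have not determined the capacity itself, and we made no attempt to optimize the constants $1/60$ and $12$. Replacing the repetition code by other short codes may narrow the gap. A first target would be the exact constant in Theorem \ref{th:corner}(i). For general binary-input channels we have shown only that the new rate is at least the chaining rate, and we do not know whether an analogue of Theorem \ref{th:main} holds for binary symmetric links.

\end{document}
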